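# How Deep Must Stragglers Backpropagate? Sharp Truncation Laws for Layered Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered federated learning stops backpropagation at a deadline and aggregates the layers computed so far. Its guarantees require the input layer to be reached regularly, so the deadline grows with the network depth. We ask what is lost when most layers are never reached. For infinitely wide ReLU networks with $L\to\infty$ hidden layers, we give sharp answers that hold uniformly over all datasets on spheres of any dimension. Once the residuals are centered, backpropagating through only two layers worsens the condition number by a factor of at most $6+o(1)$. No nonnegative learning rates on the top $o(L)$ layers improve this constant. With nonnegative rates, asymptotically lossless truncation is possible exactly when a fraction $1/\sqrt2$ of the network is reached. With signed rates, three layers are necessary and sufficient. These laws yield a federated algorithm whose backpropagation deadline does not depend on $L$.

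## I. Introduction

Federated learning (FL) trains a shared model on data that stay with their owners [1]. In its synchronous form, a few slow users can hold up every round, and the usual remedy is a deadline.

Late users need not be discarded. Backpropagation starts at the output, so an interrupted user still holds the gradients of the last layers. SALF [2] averages each layer over the users that reached it. ADEL-FL, due to Goren, Lang, Shlezinger and Cohen [3], also optimizes the deadlines and batch sizes. Both analyses treat layers as coordinate blocks of a strongly convex loss, which makes every block indispensable. In particular, ADEL-FL requires that some user reach the input layer with probability above $0.8$. Layers of an actual network, however, act on the same function and can partly replace one another.

The neural tangent kernel (NTK) [4], [5] makes this redundancy measurable. At fixed depth, ReLU tangent kernels have essentially the same function space as the Laplace kernel [6], [7], while the kernel of the output layer alone has a strictly smaller one [6]. The constants in these equivalences depend on the depth. Large-depth analyses describe kernel entries, or spectra with dataset-dependent constants [8], [9]. Estimates for individual layers appear in [10], and the output layer is compared with the full network for uncertainty quantification in [11]. To our knowledge, no earlier result bounds the cost of truncation uniformly in both the depth and the data.

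We determine this cost, including its leading constant.

### Summary of Contributions

- **The factor six.** The top hidden layer reproduces the centered NTK within a factor $6+o(1)$, which is sharp. Without centering, truncation at depth $k=o(L)$ can cost a factor $(2-o(1))L/k$.
- **Lossless truncation.** The least depth that gives a factor $1+o(1)$ is asymptotically $L/\sqrt2$ with nonnegative learning rates. With signed rates it is three layers.
- **A depth-independent deadline.** We give an algorithm and a convergence bound for arbitrarily partitioned data under exponential computation times.

Section II formulates the problem. Section III presents the results, Section IV gives worked examples, and Section V concludes.

## II. Preliminaries and Problem Formulation

### A. Federated Learning of a Wide Network

A *dataset* consists of $N\ge2$ distinct unit vectors $\mathbf x_i\in\mathbb R^d$ with real labels. It is divided arbitrarily into $U$ equal local datasets. Let $\mathbf e\in\mathbb R^N$ collect the residuals, that is, predictions minus labels.

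A vector is *centered* if its entries sum to zero, and $P$ denotes the orthogonal projection onto such vectors. We allow a free output offset, which can be set after training from one scalar per user. The loss is therefore $F=\|P\mathbf e\|^2/(2N)$.

The network is fully connected and bias-free, with $L\ge2$ hidden ReLU layers, a scalar output and variance-preserving initialization. We index layers by their *depth* $k=0,\dots,L$, counted from the output.

We work throughout in the infinite-width tangent model [4], [5]. The prediction is affine in the parameters $\mathbf w^k$ of layer $k$, with gradient $\phi_k(\mathbf x)$. These gradients satisfy $\langle\phi_k(\mathbf x),\phi_k(\mathbf x')\rangle=\Theta_k(\langle\mathbf x,\mathbf x'\rangle)$, where (see, e.g., [6], [9])

$$
\Theta_k(s)=f_{L-k}(s)\prod_{l=L-k}^{L-1}f'(f_l(s)),\qquad
f(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}. \tag{1}
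$$

Here $f_l$ is the $l$th iterate of $f$, and $f'(\cos\theta)=1-\theta/\pi$. A kernel and its Gram matrix share a symbol.

A *profile* $\gamma=(\gamma_0,\dots,\gamma_L)\ne0$ assigns a relative learning rate to each layer. A gradient step then acts on the residuals through

$$K_\gamma=\sum_k\gamma_k\Theta_k .$$

Full backpropagation corresponds to the NTK, $\Theta=\sum_k\Theta_k$.

### B. Computation Model

As in [3], layer computations take independent exponential times, and the forward pass is not charged. Before the deadline, user $u$ can complete a Poisson number of layer computations with mean $\lambda_u\ge\lambda$. These numbers are independent across users and rounds, and independent of the sampled data. In [3], $\lambda$ is the deadline divided by the batch-scaling parameter.

Suppose that all the means equal $\lambda$. By a union bound, the input-layer requirement of [3] implies $U\lambda^{L+1}/(L+1)!>0.8$. For fixed $U$, this forces $\lambda\ge(1/e-o(1))L$.

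### C. Problem Formulation

The *depth of a profile* is the largest $k$ with $\gamma_k\ne0$. Such a profile needs backpropagation through $k+1$ layers.

The *distortion* $D(K)$ is the infimum of $b/a$ over all $0<a\le b$ such that

$$
a\,\mathbf v^T\Theta\mathbf v\le\mathbf v^TK\mathbf v\le b\,\mathbf v^T\Theta\mathbf v \tag{2}
$$

for every dimension, every dataset and every centered $\mathbf v$. It is infinite if no such pair exists.

Write $\kappa(K)$ for the condition number on centered vectors and $\kappa_0(K)$ for the ordinary condition number. Then $\kappa(K)\le D(K)\kappa(\Theta)$ on every dataset.

**Problem 1.** How small can $D(K_\gamma)$ be when the deadline limits the depth of $\gamma$?

## III. Sharp Truncation Laws

All proofs are in the Appendix. Unless stated otherwise, $o(1)$ refers to $L\to\infty$ and is uniform in the dimension and the dataset.

### A. Deriving the Distortion

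Let $[K]_n$ be the coefficient of $s^n$ in $K(s)$, and set $\rho_n=[K]_n/[\Theta]_n$. The first lemma reduces Problem 1 to these ratios. It combines the classical characterization of dot-product kernels [12] with the Boolean-cube diagonalization used in [13].

**Lemma 1.** *Let $K=K_\gamma$. If $\inf_{n\ge1}\rho_n>0$, then*

$$D(K)=\frac{\sup_{n\ge1}\rho_n}{\inf_{n\ge1}\rho_n},$$

*and otherwise $D(K)=\infty$. If $\gamma\ge0$, then for every $n_0$,*

$$
\sup_{\rm datasets}\frac{\kappa(K)}{\kappa(\Theta)}\ge\frac{\rho_1}{\sup_{n\ge n_0}\rho_n},\qquad
\sup_{\rm datasets}\frac{\kappa_0(K)}{\kappa_0(\Theta)}\ge\frac{\rho_0}{\sup_{n\ge n_0}\rho_n}.
$$

The main estimate says that, at each degree $n$, two numbers describe all the layers at once. Define

$$\Delta=\Big(1+\frac4{3\pi^2}\Big)\Theta_0-2\Theta_1+\Theta_2 .$$

**Lemma 2 (Uniform layer law).** *There are numbers $\beta_n\in[0,1]$ and $\nu_n\in[0,\beta_n(1-\beta_n)]$, depending on $L$, such that uniformly in $n\ge1$ and $1\le k\le L$,*

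$$
\frac{[\Theta_k]_n}{k[\Theta_1]_n}=1-\Big(\frac{2k}L-\frac{k^2}{L^2}\Big)\beta_n-\frac{4k^2}{3L^2}\nu_n+o(1), \tag{3}
$$

$$
\frac{L[\Theta_0]_n}{3\pi^2[\Theta_1]_n}=\beta_n+o(1),\qquad
\frac{L^2[\Delta]_n}{27[\Theta_1]_n}=-\frac12\beta_n+\frac23\nu_n+o(1). \tag{4}
$$

*Moreover, $\beta_1=1$, $\sup_{n\ge L^3}\beta_n\to0$ and $\liminf\nu_{L^2}>0$. At degree zero, $\Theta_k(0)=(1-k/L)^3+o(1)$ uniformly in $0\le k\le L$.*

### B. Main Results

**Theorem 1 (The factor six).**

*(i) For every dataset and every centered $\mathbf v$,*

$$
\Big(\frac1{12}-o(1)\Big)L^2\,\mathbf v^T\Theta_1\mathbf v\le\mathbf v^T\Theta\mathbf v\le\Big(\frac12+o(1)\Big)L^2\,\mathbf v^T\Theta_1\mathbf v .
$$

*Thus $D(\Theta_1)\le6+o(1)$. In addition, $\sup_{L\ge2}D(\Theta_1)<\infty$.*

*(ii) Every nonnegative profile of depth at most $\alpha L$, where $0\le\alpha\le1$, satisfies*

$$D(K_\gamma)\ge\sup_{\rm datasets}\frac{\kappa(K_\gamma)}{\kappa(\Theta)}\ge6(1-\alpha)^2-o(1).$$

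*(iii) Every nonnegative profile of depth at most $k$, where $1\le k=o(L)$, satisfies*

$$\sup_{\rm datasets}\frac{\kappa_0(K_\gamma)}{\kappa_0(\Theta)}\ge(2-o(1))\frac Lk .$$

With centering and nonnegative rates, two layers are thus as good in the worst case as any $o(L)$ layers. Part (iii) shows that centering is essential. Without it, a shorter deadline is paid for by a proportionally larger condition number.

Call a sequence of profiles *lossless* if $D(K_\gamma)\to1$.

**Theorem 2 (Lossless truncation).**

*(i) Lossless nonnegative profiles of depth at most $(\alpha+o(1))L$ exist if and only if $\alpha\ge1/\sqrt2$. It suffices to train the output layer and the layer at depth $\lfloor L/\sqrt2\rfloor$.*

*(ii) The signed three-layer profile defined by*

$$
K^\star=\Theta_1-\frac{4L}{9\pi^2}\Theta_0-\frac{L^2}{27}\Delta \tag{5}
$$

*is lossless.*

*(iii) No sequence of profiles on the top two layers is lossless, whatever the signs. However, $D\big(\Theta_1-\frac{5L}{18\pi^2}\Theta_0\big)<1.51$ for all large $L$.*

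### C. Centered Truncation Algorithm

A user cannot center its residuals by itself, because the mean depends on who meets the deadline. It therefore backpropagates two signals, which the server combines.

**Algorithm 1.** The inputs are a profile $\gamma$ of depth $k_0$, a batch size $2\le S\le N/U$ and a step size $\eta$. Each round proceeds as follows.

1. User $u$ draws a uniform $S$-subset $\mathcal B_u$ of its data and evaluates the residuals.
2. For $k\le k_0$, it computes $\mathbf g_u^k=\sum_{i\in\mathcal B_u}e_i\phi_k(\mathbf x_i)$ and $\mathbf h_u^k=\sum_{i\in\mathcal B_u}\phi_k(\mathbf x_i)$. If it finishes in time, it sends these vectors and $\sum_{i\in\mathcal B_u}e_i$.
3. If the set $\mathcal U$ of reporting users is nonempty, the server computes their mean residual $\bar e$ and sets
$$\mathbf w^k\leftarrow\mathbf w^k-\eta\gamma_k\sum_{u\in\mathcal U}(\mathbf g_u^k-\bar e\,\mathbf h_u^k).$$

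Step 2 takes $2k_0+2$ layer computations. Each user therefore reports with probability at least

$$q=\Pr[\mathrm{Poisson}(\lambda)\ge2k_0+2].$$

Let $\Lambda_S(K)$ be the maximum of $\mathbf v^TK\mathbf v$ over centered unit vectors with at most $S$ nonzero entries per user. Let $\mu(K)$ be the minimum over all centered unit vectors. The mini-batch condition number

$$\kappa_S(K)=\frac{N\Lambda_S(K)}{US\,\mu(K)}$$

equals $\kappa(K)$ for full batches.

**Theorem 3 (Convergence).** *Let $D=D(K_\gamma)<\infty$ and $\eta=1/\Lambda_S(K_\gamma)$. After $R$ rounds of Algorithm 1,*

$$
\mathbb E F(\mathbf w_{R+1})\le D\,\kappa(\Theta)\exp\Big(-\frac{q^2R}{2D\,\kappa_S(\Theta)}\Big)F(\mathbf w_1).
$$

Full backpropagation without stragglers is the case $D=q=1$. For $k_0\le2$, the choice $\lambda=11$ gives $q>0.96$ at every network depth. With profile (5) and large $L$, the guaranteed exponent is then within $10\%$ of the one for full backpropagation without stragglers.

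### D. Discussion

The top hidden layer looks nearly useless at first, since $\Theta_1=1-O(1/L)$. Theorem 1 shows that its small nonconstant part has almost the right shape at every degree. The constant outlier, and its removal by mean subtraction, are known [14], [15]. What is new is the sharp comparison of the remaining parts.

This comparison does not follow from the equivalence of deep and shallow kernels. By (12) below, $[\Theta_1]_n$ has order $n^{-1/2}(n+L^2)^{-1}$. A network with two hidden layers therefore has distortion of order $L^2$, whereas the top two layers of the deep network have bounded distortion.

The results have three limitations.

- Width tends to infinity before depth, so feature learning is not covered.
- The cancellations in (5) may require very large widths. We give no finite-width bound and no rate for the $o(1)$ terms.
- A forward pass through all layers is still needed. If it is charged, the saving in computation is a constant factor, although the number of uploaded layer gradients still falls from $L+1$ to at most six.

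## IV. Worked Examples

We report no experiments. Instead, we check the constants in three cases that need no uniform coefficient estimates.

Put $z=\arccos f_{L-1}(s)/(3\pi)$. Then $z\sim1/L$ for fixed $s<1$, and (7) below gives

$$\Theta_1=1-3z+O(z^2),\qquad K^\star=\text{const}-3z+2Lz^2-\tfrac12L^2z^3+O(z^2).$$

**A. Two nearly equal inputs.** As their angle $\theta$ tends to zero, $1-\Theta_k\sim k\theta/\pi$. The centered forms of $\Theta$ and $\Theta_1$ have limiting ratio $L(L+1)/2$, and so do those of $\Theta$ and $K^\star$.

**B. Two fixed inputs.** The centered eigenvalues of $\Theta$, $\Theta_1$ and $K^\star$ are asymptotic to $3L/4$, $3/L$ and $3/(2L)$. The two ratios are $L^2/4$ and $L^2/2$.

**C. A linear function on a high-dimensional cube.** The ratio for $\Theta_1$ is asymptotic to $\sum_kk(1-k/L)^2\sim L^2/12$. At $z=1/L$, the $z$-derivative of $K^\star$ is asymptotically one sixth that of $\Theta_1$. The ratio for $K^\star$ is again $L^2/2$.

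## V. Conclusion

In the tangent model of a deep ReLU network, the backpropagation deadline need not grow with the depth. After centering, two layers cost a sharp factor of six with nonnegative rates, and three layers with signed rates cost asymptotically nothing. The width needed for these effects remains open.

## Appendix

### A. Proof of Lemma 1

We have $f(0)=1/\pi$, $f'(0)=1/2$ and $f''(s)=1/(\pi\sqrt{1-s^2})$. Hence $f=\sum_jp_js^j$, where the $p_j$ are nonnegative, sum to one, and are positive for $j=1$ and for even $j$. Every $\Theta_k$ thus has nonnegative coefficients summing to one.

Further, $[f_2]_n\ge p_{2n}\binom{2n}np_0^np_1^n>0$ and $[f_{j+1}]_n\ge p_1[f_j]_n$. Since $\Theta_1-\Theta_0=\sum_j(j-1)p_jf_{L-1}^j$, we obtain

$$[\Theta]_n\ge[\Theta_1]_n\ge[\Theta_0]_n>0\qquad(n\ge1).$$

The Gram matrix of $s^n$ is positive semidefinite, and constants vanish on centered vectors. So $a\le\rho_n\le b$ for all $n\ge1$ implies (2).

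For the converse, take the dataset $\{\pm d^{-1/2}\}^d$. Parities of degree $j$ are eigenvectors of $K$, and they are centered for $j\ge1$. Their eigenvalue is $2^d\mu_j(K)$, where

$$\mu_j(K)=\sum_n[K]_n\,\mathbb E[\bar\epsilon^{\,n}\epsilon_1\cdots\epsilon_j].$$

Here $\epsilon_1,\dots,\epsilon_d$ are independent uniform signs and $\bar\epsilon$ is their mean.

Expanding $\bar\epsilon^{\,n}$ shows that the expectation is nonnegative. It vanishes for $n<j$, equals $j!d^{-j}$ for $n=j$, and is $O(d^{-(n+j)/2})$ for fixed $n>j$. The terms with $n>2j$ total $O(\mathbb E|\bar\epsilon|^{2j+1})=O(d^{-j-1/2})$. For fixed $j$ and $L$, it follows that

$$d^j\mu_j(K)\to j!\,[K]_j\qquad(d\to\infty).$$

Thus (2) forces $a\le\rho_j\le b$ for every $j\ge1$, which proves the formula for $D$.

Uniformly in $j\ge3$, we also have $\mu_j(\Theta)=O(\mathbb E|\bar\epsilon|^3)=O(d^{-3/2})$. For large $d$, the largest eigenvalue of $\Theta$ is therefore at degree $0$, and the largest centered one is at degree $1$. The smallest is at a degree $j_d\to\infty$, because $\mu_{j+1}(\Theta)/\mu_j(\Theta)\to0$ for each fixed $j$. Finally,

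$$\mu_{j_d}(K)\le\mu_{j_d}(\Theta)\sup_{n\ge j_d}\rho_n .$$

Letting $d\to\infty$ gives both condition-number bounds. ∎

### B. Proof of Lemma 2

We extract coefficients with a slit contour, as in singularity analysis [16], which was applied to fixed-depth NTKs in [7]. Uniformity in $L$ comes from following the inverse angle in the complex plane. This is the usual coordinate at a parabolic fixed point [17], and a real version appears in [9]. All implied constants in this proof are absolute.

**Step 1: The local coordinate.** By (1),

$$1-f(\cos\theta)=\frac{\theta^2}2-\frac{\theta^3}{3\pi}-\frac{\theta^4}{24}+O(\theta^5).$$

In the variable $z=\theta/(3\pi)$, one layer therefore acts near zero by a holomorphic map with real coefficients:

$$
g(z)=z-z^2-\tfrac12z^3+O(z^4),\qquad g^{-1}(z)=z+z^2+\tfrac52z^3+O(z^4). \tag{6}
$$

Let $z_l=\arccos f_l(s)/(3\pi)$ and $y_l=1/z_l$. With $z=z_{L-1}$, formula (1) gives

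$$\Theta_0-\Theta_1=\frac{\sin3\pi z}\pi,\qquad \Theta_1-\Theta_2=(1-3z)\frac{\sin(3\pi g^{-1}(z))}\pi .$$

By (6), $\Theta_0-2\Theta_1+\Theta_2=6z^2+\frac32z^3+O(z^4)$. Consequently,

$$
\begin{aligned}
\Theta_1&=1-3z+O(z^2),\\
\Theta_0&=1-\tfrac92\pi^2z^2+9\pi^2z^3+O(z^4),\\
\Delta&=\tfrac4{3\pi^2}+\tfrac{27}2z^3+O(z^4).
\end{aligned}\tag{7}
$$

As functions of $z$, all three are holomorphic near zero and independent of $L$.

We repeatedly use the following fact. If $\chi(z)=O(z^{p+1})$ is holomorphic near zero with real coefficients, then integration along the segment from $\operatorname{Re}z$ to $z$ gives

$$
\operatorname{Im}\chi(z)=O(|z|^p\,|\operatorname{Im}z|). \tag{8}
$$

In the variable $y$, one layer acts by $y\mapsto y+1+\psi(1/y)$, where $\psi$ is holomorphic with real coefficients and $\psi(0)=0$. For a large constant $Y$, this map preserves

$$\mathcal P=\{y:\operatorname{Re}y\ge0,\ \operatorname{Re}y+|\operatorname{Im}y|\ge Y\}.$$

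Indeed, $|\psi|\le1/4$ there, so both $\operatorname{Re}y$ and $\operatorname{Re}y+|\operatorname{Im}y|$ increase by at least $1/2$.

**Step 2: A domain common to all depths.** The principal arccosine is holomorphic off the slits $(-\infty,-1]$ and $[1,\infty)$. Extend it, and hence $f$ and $f'$, continuously to the closed upper half-plane $\mathbb H$. On bounded sets, $f'(s)=O(|s+1|^{1/2})$.

Choose $\delta<1/2$ such that $y_0\in\mathcal P$ whenever $s\in\mathbb H$ and $0<|s-1|\le\delta$. For these $s$, every $y_l$ with $l\ge1$ lies in $\mathcal P$ and has positive real part. So $f_l(s)$ avoids the slits.

Since $p_0,p_1>0$, we have $|f|<1$ on the closed unit disc except at $1$. By compactness, there is $r\in(1,1+\delta)$ such that $|f(s)|<1$ at all points of

$$\Omega=\{s\in\mathbb H:|s|\le r\}$$

with $|s-1|\ge\delta$. The iterates of these points stay in the open unit disc. On that disc, $|1-f_l|\le2(1-f_l(0))\to0$, because $f(s)>s$ on $[0,1)$. Their coordinates $y_l$ therefore enter $\mathcal P$ after a bounded number of steps.

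Thus every $\Theta_k$ is continuous on $\Omega$, holomorphic inside it, and real on $[-1,1]$.

On the compact set $\mathcal C=\{s\in\Omega:|s-1|\ge r-1\}$, Step 1 gives $y_l=l+O(\log(l+2))$. Also, $f_l\ne\pm1$ there for $l\ge1$. Put

$$\Pi_j=\prod_{l=1}^{j-1}(1-3/y_l).$$

Its factors are nonzero and equal $\big(\frac l{l+1}\big)^3\big(1+O(l^{-2}\log(l+2))\big)$. Hence $|j^3\Pi_j|\asymp1$, and $j^3\Pi_j$ converges uniformly on $\mathcal C$.

From $f_j'=f'\Pi_j$ and $f_j=\cos(3\pi/y_j)$, we obtain, uniformly on $\mathcal C$,

$$
y_j'=O(|f'|)\quad(j\ge1),\qquad y_j'\to\Phi:=\lim_{j\to\infty}\frac{j^3f_j'}{9\pi^2}, \tag{9}
$$

with $\Phi(0)>0$. The series $f_j'=(f_{j-2}'\circ f_2)f_2'$ dominates $f_j'(0)f_2'/f_2'(0)$ coefficientwise. So every Taylor coefficient of $\Phi$ is positive.

For $j=L-k\ge1$ we have $\Theta_k=f_j\Pi_L/\Pi_j$, while $\Theta_L=sf'\Pi_L$. Evaluating at $s=0$ proves the degree-zero claim.

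**Step 3: Three estimates.** For $s\in(1,r]$, we have $y_0=\mathrm i\tau$ with $\tau=3\pi/\operatorname{arccosh}s$. Set $c=L^2/(L^2+\tau^2)$, and consider the following pairs.

| $h$ | $H(c)$ |
|---|---|
| $\Theta_k/k$, with $k\ge1$ and $\alpha=k/L$ | $1-(2\alpha-\alpha^2)c-\frac43\alpha^2c(1-c)$ |
| $\Theta_1$ | $1$ |
| $L\Theta_0/(3\pi^2)$ | $c$ |
| $L^2\Delta/27$ | $-\frac12c+\frac23c(1-c)$ |

We claim that, uniformly over these pairs:

- **(P1)** On $(1,r]$, $\operatorname{Im}h=\dfrac{3\tau}{L^2+\tau^2}\big(H(c)+O(\tau^{-1/2})\big)$.
- **(P2)** On $[-r,-1]$ and on the arc $|s|=r$, $h(s)-h(-1)=O(L^{-2}|s+1|^{1/2})$.
- **(P3)** For $|s|\le1/2$, $h(s)-h(0)=3L^{-2}\big(H(1)\int_0^s\Phi+o(1)\big)$.

*Proof of (P1).* Let $\xi_l=l+\mathrm i\tau$. Step 1 gives $|y_l|\asymp|\xi_l|$ and $y_l=\xi_l+O(\log|\xi_l|)$. By (8),

$$\operatorname{Im}y_{l+1}=\big(1+O(|\xi_l|^{-2})\big)\operatorname{Im}y_l,$$

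so $\operatorname{Im}y_l=\tau(1+O(1/\tau))$. Therefore

$$
z_l=\xi_l^{-1}+O(|\xi_l|^{-3/2}),\qquad \operatorname{Im}z_l=-\frac{\tau}{|\xi_l|^2}\big(1+O(\tau^{-1/2})\big). \tag{10}
$$

For the first row, put $j=L-k$ and compare the sums

$$\log\Theta_k=\log\cos(3\pi z_j)+\sum_{l=j}^{L-1}\log(1-3z_l),\qquad 3\log\frac{\xi_j}{\xi_L}=-3\sum_{l=j}^{L-1}\log(1+\xi_l^{-1}).$$

By (10), their real parts differ by $O(\sum_l|\xi_l|^{-3/2})=O(\tau^{-1/2})$. By (8) and (10), the $l$th term of each sum has imaginary part $(3+O(\tau^{-1/2}))\tau/|\xi_l|^2$. The cosine term has imaginary part $O(\tau/|\xi_j|^3)$, which is absorbed in the error of the term $l=j$.

Writing $\varphi=\arg(\xi_j/\xi_L)\in(0,\pi/2)$, we conclude that

$$\operatorname{Im}\Theta_k=\operatorname{Im}(\xi_j/\xi_L)^3+O(\tau^{-1/2})\,|\xi_j/\xi_L|^3\varphi .$$

The error has the required size, because

$$|\xi_j/\xi_L|^3\varphi\le\frac\pi2\operatorname{Im}\frac{\xi_j}{\xi_L}=\frac\pi2\,\frac{k\tau}{L^2+\tau^2}.$$

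Now $\xi_j/\xi_L=1-\alpha\zeta$, where $\zeta=L/\xi_L$ satisfies $\operatorname{Re}\zeta=|\zeta|^2=c$. Hence

$$
\operatorname{Im}\zeta=-\frac{L\tau}{L^2+\tau^2},\qquad
\frac{\operatorname{Im}\zeta^2}{\operatorname{Im}\zeta}=2c,\qquad
\frac{\operatorname{Im}\zeta^3}{\operatorname{Im}\zeta}=3c-4c(1-c). \tag{11}
$$

Expanding $(1-\alpha\zeta)^3$ proves (P1) for the first row.

By (7), the other rows have the form $\text{const}+aL^{p-1}(z^p+O(z^{p+1}))$, with $z=z_{L-1}$ and

$$(p,a)=(1,-3),\quad(2,-\tfrac32),\quad(3,\tfrac12).$$

By (10), $Lz=\zeta+O(\tau^{-1/2})$ and $L\operatorname{Im}z=(1+O(\tau^{-1/2}))\operatorname{Im}\zeta$. The quotient $\operatorname{Im}z^p/\operatorname{Im}z$ is a homogeneous polynomial of degree $p-1$ in $z$ and $\bar z$, so (11) gives the stated $H$. By (8), the remainder contributes $O(L^{p-1}|z|^p|\operatorname{Im}z|)=O(|\operatorname{Im}z|/\tau)$.

*Proof of (P2) and (P3).* By conjugation symmetry, it suffices to work on $\mathcal C$. For $k\ge1$ and $j=L-k\ge1$,

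$$\Theta_k'=\frac{\Pi_L}{\Pi_j}\Big(f_j'+f_j\sum_{l=j}^{L-1}\frac{3y_l'}{y_l(y_l-3)}\Big).$$

Note that $\sum_{l=j}^{L-1}\frac1{l(l+1)}=\frac k{jL}$ and $j^{-3}\le\frac2j\cdot\frac k{jL}$. Step 2 then gives

$$\frac{\Theta_k'}k=\frac{3j^2}{L^4}(\Phi+\varepsilon_{j,L}),$$

where $\varepsilon_{j,L}=O(|f'|)$, and $\varepsilon_{j,L}\to0$ as $j\to\infty$, uniformly in $L>j$ and on $\mathcal C$.

It follows that $h'=O(L^{-2}|f'|)$ and that $(j/L)^2\varepsilon_{j,L}=o(1)$ uniformly in $j$. Since $H(1)=(j/L)^2$, integration proves (P3). It also proves (P2), with the better exponent $3/2$.

For $k=L$, both claims follow from $h=O(L^{-4}|s+1|^{1/2})$ and $H(1)=0$. For the last three rows, $h'=-apL^{-2}(1+o(1))y_{L-1}'$ and $H(1)=-ap/3$, so both claims follow from (9).

**Step 4: Extracting coefficients.** Let $n\ge1$ and $\tilde h=h-h(-1)$. Cauchy's formula and conjugation symmetry give

$$[h]_n=\frac1\pi\int_{[-r,-1]\cup[1,r]}\frac{\operatorname{Im}\tilde h(s)}{s^{n+1}}\,ds+\frac1\pi\operatorname{Re}\int_0^\pi\frac{\tilde h(re^{\mathrm it})}{r^ne^{\mathrm int}}\,dt .$$

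By (P2), the left slit and the arc contribute $O(L^{-2}n^{-3/2})$.

On $(1,r]$, consider the measure $\frac3\pi\frac{\tau}{L^2+\tau^2}s^{-n-1}ds$. Let $\omega_n$ be its mass, and let $\mathbb E_n$ denote expectation under its normalization. Substitute $s=e^{t/n}$, so that $\tau\asymp\sqrt{n/t}$. The measure becomes comparable to

$$\frac{\sqrt t\,e^{-t}}{\sqrt n\,(n+L^2t)}\,dt,\qquad0<t\le n\log r .$$

The ratio $(n+L^2)/(n+L^2t)$ lies between $1$ and $1/t$. Hence

$$
\omega_n\asymp\frac1{\sqrt n\,(n+L^2)}. \tag{12}
$$

On its support, the normalized density lies between constant multiples of $e^{-t}\min(t^{1/2},t^{-1/2})$ and $e^{-t}\max(t^{1/2},t^{-1/2})$. This gives

$$\mathbb E_n\tau^{-1/2}=O(n^{-1/4}),\qquad\mathbb E_nc=O(L^2/n),\qquad\liminf_{L\to\infty}\mathbb E_{L^2}[c(1-c)]>0 .$$

For the last claim, restrict to $1\le t\le2$, where $\tau\asymp L$.

By (12), $L^{-2}n^{-3/2}=O(L^{-2}+n^{-1})\,\omega_n$. So (P1) yields

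$$
[h]_n=\omega_n\big(\mathbb E_nH(c)+O(n^{-1/4}+L^{-2})\big). \tag{13}
$$

For each fixed $n$, (P3) and the positivity of the coefficients of $\Phi$ give $[h]_n/[\Theta_1]_n=H(1)+o(1)$, uniformly over the table. We can therefore choose $n_L\to\infty$, with $1\le n_L\le L$, so slowly that this holds uniformly for $n\le n_L$.

For $n\le n_L$, set $(\beta_n,\nu_n)=(1,0)$. For $n>n_L$, set $(\beta_n,\nu_n)=(\mathbb E_nc,\ \mathbb E_n[c(1-c)])$, and divide (13) by its instance $h=\Theta_1$. This proves (3) and (4). Jensen's inequality gives $\nu_n\le\beta_n(1-\beta_n)$, and the remaining claims were shown above. ∎

### C. Proof of Theorem 1

Multiply (3) by $k$ and sum over $k$. The contribution of $\Theta_0$ is negligible, so

$$
\frac{2[\Theta]_n}{L^2[\Theta_1]_n}=1-\frac56\beta_n-\frac23\nu_n+o(1). \tag{14}
$$

The main term is at most $1$. Since $\nu_n\le1-\beta_n$, it is at least $\frac13-\frac16\beta_n\ge\frac16$. This proves the inequalities in (i).

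Now fix any $L\ge2$. For $h=\Theta_1$, (P2) holds with exponent $3/2$, so the $L^{-2}$ error in (13) disappears. Hence $[\Theta_1]_n\sim\omega_n$ as $n\to\infty$. By (13) and Appendix A, $0<[\Theta_1]_n\le[\Theta]_n=O(L^2\omega_n)$. Thus $D(\Theta_1)$ is finite for every $L$, which completes (i).

For a nonnegative profile, put

$$W=\sum_{k\ge1}k\gamma_k,\qquad W_0=\frac{3\pi^2\gamma_0}L,$$

and rescale so that $W+W_0=1$. Let $X$ equal $k/L$ with probability $k\gamma_k/W$, taking $X=0$ if $W=0$. Set $A=\mathbb E[2X-X^2]$ and $B=\mathbb EX^2$. Lemma 2 and (14) give, uniformly in the profile and in $n\ge1$,

$$
\frac{L^2}2\rho_n=\frac{W-(WA-W_0)\beta_n-\frac43WB\nu_n}{1-\frac56\beta_n-\frac23\nu_n}+o(1). \tag{15}
$$

For $n\ge L^3$, this equals $W+o(1)\le1+o(1)$. For $n=1$, it equals

$$6\big(W\,\mathbb E(1-X)^2+W_0\big)+o(1)\ge6(1-\alpha)^2-o(1).$$

Lemma 1 now proves (ii).

In (iii), the normalization implies $\sum_l\gamma_l\ge1/k$ for large $L$. Lemma 2 gives $\Theta(0)\sim L/4$ and $\Theta_l(0)=1-o(1)$ for $l\le k$. Hence $\frac{L^2}2\rho_0\ge(2-o(1))L/k$, and Lemma 1 applies again. ∎

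### D. Proof of Theorem 2

*(i)* Put all the hidden-layer weight at depth $\lfloor L/\sqrt2\rfloor$. Then $A\to\sqrt2-\frac12$ and $B\to\frac12$. Choose $W_0/W=\sqrt2-\frac43$, which is positive. The right side of (15) becomes $W+o(1)$ uniformly in $n$, so the profile is lossless.

Conversely, take a lossless sequence of nonnegative profiles. Pass to a subsequence along which $W,W_0,A,B,\beta_{L^2}$ and $\nu_{L^2}$ converge, and use the same symbols for the limits. The limits of (15) at $n=1$, $n=L^2$ and $n=L^3$ must agree.

Comparing $n=1$ with $n=L^3$ gives $WA-W_0=\frac56W$. In particular $W\ne0$, since otherwise $W_0=0$ as well. Comparing $n=L^2$ with $n=L^3$, and using $\nu_{L^2}>0$, then gives $B=\frac12$. As $B\le\alpha^2$, we conclude that $\alpha\ge1/\sqrt2$.

*(ii)* By (4) and (5),

$$\frac{[K^\star]_n}{[\Theta_1]_n}=1-\frac43\beta_n+\frac12\beta_n-\frac23\nu_n+o(1).$$

This matches (14), whose main term is at least $1/6$. Lemma 1 gives $D(K^\star)\to1$.

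*(iii)* For a signed profile of depth at most one, normalize $|W|+|W_0|=1$. Then (15) holds with $A=B=0$. The converse argument in (i) would force $B=\frac12$, a contradiction.

For the stated profile, (4) gives $[K]_n/[\Theta_1]_n=1-\frac56\beta_n+o(1)$. By the Cauchy–Schwarz inequality, for $0<\beta<1$,

$$\frac{1-\frac56\beta}{\beta(1-\beta)}=\frac1\beta+\frac1{6(1-\beta)}\ge(1+6^{-1/2})^2 .$$

Since $\nu_n\le\beta_n(1-\beta_n)$, the ratio $2[\Theta]_n/(L^2[K]_n)$ lies, up to $o(1)$, between $1-\frac23(1+6^{-1/2})^{-2}>0.663$ and $1$. Finally, $1/0.663<1.51$. ∎

### E. Proof of Theorem 3

We use a contraction argument of the randomized Kaczmarz type [18]. Write $K=K_\gamma$. The matrix $\Theta$ is positive definite, since all its Taylor coefficients are positive and polynomials interpolate on distinct points. By (2), $M=PKP$ is then positive definite on centered vectors, even if $\gamma$ has negative entries.

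Let $\mathcal B$ be the union of the reported batches. Let $P_{\mathcal B}$ be the orthogonal projection onto centered vectors supported on $\mathcal B$, with $P_\emptyset=0$. One round maps $\mathbf r=P\mathbf e$ to $\mathbf r^+=\mathbf r-\eta MP_{\mathcal B}\mathbf r$. For $V(\mathbf r)=\mathbf r^TM^{-1}\mathbf r$, the choice of $\eta$ gives

$$V(\mathbf r^+)=V(\mathbf r)-2\eta\|P_{\mathcal B}\mathbf r\|^2+\eta^2(P_{\mathcal B}\mathbf r)^TK(P_{\mathcal B}\mathbf r)\le V(\mathbf r)-\eta\|P_{\mathcal B}\mathbf r\|^2 .$$

Put $\sigma=US/N$. Since $S\ge2$, any two samples both lie in $\mathcal B$ with probability at least $q^2\sigma^2/2$. Since $|\mathcal B|\le US$, we have, conditionally on $\mathbf r$,

$$\mathbb E\|P_{\mathcal B}\mathbf r\|^2\ge\frac1{2US}\,\mathbb E\sum_{i,j\in\mathcal B}(r_i-r_j)^2\ge\frac{q^2\sigma}2\|\mathbf r\|^2\ge\frac{q^2\sigma}2\mu(K)V(\mathbf r).$$

So $\mathbb EV$ contracts by the factor $1-q^2/(2\kappa_S(K))$ in each round. Converting from $V$ to $F$ costs a factor $\kappa(K)$. By (2), $\kappa(K)\le D\kappa(\Theta)$ and $\kappa_S(K)\le D\kappa_S(\Theta)$, which proves the bound. ∎
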